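# The Logarithmic Regret of Bandits with Delayed, Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the stochastic $K$-armed bandit in which every reward arrives after a random delay, and the learner sees only the sum of the rewards arriving at each step. Pike-Burke et al. introduced this model and left its instance-dependent lower bound as an open problem. We show that the Lai–Robbins bound is exact for Bernoulli rewards, under every delay distribution, and that it can be too small by an unbounded factor for other rewards in $[0,1]$. Our algorithm, MW-UCB, needs no information about the delays. If they have variance $s^2\le\infty$, an arm with gap $\Delta$ and variance $\sigma^2$ costs it asymptotically at most a constant times
$$\Big(\frac{\sigma^2}{\Delta}+1+\min\big\{(s^2\Delta)^{1/3},\,\Delta^{-1/3}\big\}\Big)\log T .$$
We prove a lower bound which matches this in the worst case over rewards with the given gap and variance. It does so for every $s$ when $K$ is bounded, and for every $K$ when the delays are unrestricted. Hence the price of anonymous delay is not additive: it multiplies $\log T$.

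## 1 Introduction

The theorem of Lai and Robbins [11] describes the cost of learning in a stochastic bandit. Regret grows like $\log T$, with a coefficient set by how hard each arm is to tell from an optimal one. A Bernoulli arm with mean $\mu$ and gap $\Delta$ contributes $\Delta/\mathrm{kl}(\mu,\mu+\Delta)$ to this coefficient. An arm with rewards in $[0,1]$ and variance $\sigma^2$ contributes $O(\sigma^2/\Delta+1)$ [1].

These results assume that each reward can be traced to the play that produced it. An advertiser often cannot do this, since purchases happen days after an ad is shown and appear only in the total sales. Pike-Burke et al. [13] formalised this as the bandit with *delayed, aggregated anonymous feedback*. When the mean delay $d$ is finite and known, they obtained regret $O(\log(T\Delta^2)/\Delta+d\log(1/\Delta))$ per arm. They suspected that the Lai–Robbins bound continues to hold, and posed the lower bound for their model as an open problem.

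That the classical bound holds follows from a short simulation argument. The substance of the problem is whether it is the right bound, and the answer depends on the rewards. Take an arm which always pays $1/2$, and a second arm whose mean is larger by $1/d$. With labelled rewards, regret $O(\log T+d)$ is achievable [1, 9]. With anonymous rewards, we will see that the regret can be $\Omega(d^{1/3}\log T)$. The reason is that a reward of $1$ looks like two rewards of $1/2$ arriving together, and a reward of $0$ looks like one that is late. The learner therefore has to pay to confirm that the first arm has low variance. We make three contributions.

1. An **algorithm**, MW-UCB, which attains the Lai–Robbins constant for Bernoulli rewards. The delay distribution is arbitrary and unknown, and may have infinite mean.
2. A **variance-dependent regret bound** for the same algorithm. It exceeds the classical one by at most order $\min\{(s^2\Delta)^{1/3},\Delta^{-1/3}\}\log T$ per arm.
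3. A **lower bound** showing that this excess is unavoidable, even when the delay distribution is known.

### Related Work

When rewards are labelled, delay adds a term to the regret of stochastic bandits [9, 12, 14]. Vernade et al. [16] give asymptotic upper and lower bounds for delayed conversions with a known delay distribution. For anonymous feedback, Cesa-Bianchi et al. [4] treat the adversarial problem, and Garg and Akash [6] treat rewards spread over several steps. Wang et al. [17] obtain logarithmic regret without knowing the delays, under moment conditions on them. To our knowledge, no earlier result for anonymous feedback gives an optimal leading constant, adapts to the variances, or separates the coefficient of $\log T$ from the classical one.

Our proofs use several existing ideas. Playing an arm in long stretches is from [13], and our confidence bounds have the forms used in KL-UCB [3] and UCB-V [1]. Taking the smallest of several upper confidence bounds, built from measurements of different cost and accuracy, is a device of Kandasamy et al. [10]. That slowly varying weights suppress the noise of a randomly perturbed lattice is known in the theory of point processes [7]. Bounding a relative entropy by the cost of a controlled process is a standard method in large deviations [5].

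## 2 The Stochastic $K$-armed Bandit with Anonymous Feedback

Arm $k\in\{1,\dots,K\}$ has a reward distribution $\nu_k$ on $[0,1]$, with mean $\mu_k$ and variance $\sigma_k^2$. Let $\mu_\star=\max_k\mu_k$ and $\Delta_k=\mu_\star-\mu_k$. At step $t$ the learner plays an arm $I_t$. This generates a reward $R_t\sim\nu_{I_t}$ and an independent delay $\tau_t\in\{0,1,2,\dots\}$. As in [13], the delays are i.i.d. copies of a variable $\tau$. At the end of the step the learner observes only
$$X_t=\sum_{u\le t}R_u\,\mathbf 1\{u+\tau_u=t\}.$$

**Regret:** If $N_k(T)$ counts the plays of arm $k$ in $T$ steps, the regret is $\mathrm{Reg}(T)=\sum_k\Delta_k\,\mathbb E N_k(T)$. We study $\mathrm{Reg}(T)/\log T$ as $T\to\infty$ on a fixed instance.

**Notation:** We write $d=\mathbb E\tau$ and $s^2=\mathrm{Var}\,\tau$, with $s=\infty$ if $\mathbb E\tau^2=\infty$. With $\tau'$ an independent copy of $\tau$, let
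$$\rho=2-\mathbb P(\tau=\tau'),\qquad \varphi(m)=\mathbb E\min\{(\tau-\tau')^2/m^2,\,1\}.$$
Then $\varphi(m)\to0$ as $m\to\infty$, and $\varphi(m)\le\min\{2s^2/m^2,\,2d/m\}$. The Bernoulli relative entropy is $\mathrm{kl}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

## 3 The Multi-Window Upper Confidence Bound (MW-UCB) Algorithm

The algorithm works in epochs. It keeps a *leader*, an estimate $r$ of the leader's mean, and an estimate $\hat\rho$ of $\rho$. Each arm has a *record* $Y_1,\dots,Y_n$, which concatenates the observations made while that arm was being screened.

For a width $m\ge3$, cut the record into windows and form the contrasts
$$S_b=\sum_{i=1}^m\sin(2\pi i/m)\,Y_{(b-1)m+i},\qquad b=1,\dots,\lfloor n/m\rfloor. \tag{1}$$
In epoch $j$, put $x=j^2/n$ and $\hat\mu=\min\{1,\frac1n\sum_iY_i\}$. We use the following upper estimates of the variance:
$$V_0=\Big(\frac1n\sum_{i}\min\{Y_i^2,x^{-1/2}\}-\hat\rho\hat\mu^2\Big)_++17\sqrt x,\qquad V_m=\frac{C_0}{m}\big(1+\operatorname{median}_bS_b^2\big)\quad(3\le m\le 1/x).$$
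Here $C_0=2^{32}$ and we take the lower median. No constant has been optimised. With $V$ the smallest of these estimates, the upper confidence bound of the arm is
$$\mathcal B=\min\Big\{\max\{u\in[\hat\mu,1]:\mathrm{kl}(\hat\mu,u)\le x\},\ \ \hat\mu+2\sqrt{xV}+x\Big\}. \tag{2}$$
An empty record has $\mathcal B=\infty$.

**Algorithm 1 (MW-UCB).** Start with leader $1$, $r=0$ and $\hat\rho=1$. Epoch $j=3,4,\dots$ gives each arm a screening slot of $j^3$ steps, then gives each arm a play-off slot of $j^3$ steps, and ends with a run. The leader fills every unused step of a slot.

1. *Screening.* Each arm $k$ other than the leader is played from the start of its slot, extending its record, for as long as $\mathcal B_k\ge r$ and the record is shorter than $j^3$. It *survives* if $\mathcal B_k\ge r$ when it stops.
2. *Play-off.* The leader and the survivors are played throughout their slots. The one with the largest average observation becomes the leader, and $r$ is set to that average.
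3. *Run.* The new leader is played $\lceil e^{j^2}\rceil$ times. From these observations, and their contrasts (1) of width $j$, set
$$\hat\rho=\frac{\operatorname{avg}X_t^2-\frac2j\operatorname{avg}S_b^2}{(\operatorname{avg}X_t)^2},$$
clipped to $[1,2]$. Put $\hat\rho=1$ if the denominator vanishes.

Note that all slots and runs begin at deterministic times.

**Choice of the variance estimates:** The observations fluctuate because the rewards are random, and also because the number of arrivals is random. The estimate $V_0$ subtracts the second effect, which leaves a sampling error of order $\sqrt x$. The estimate $V_m$ filters it out, since a smooth weight barely changes when a reward is displaced by much less than $m$. This leaves a bias of order $\varphi(m)+1/m$, but needs about $m\log T$ plays. Taking the minimum selects the best trade-off for each arm.

## 4 Analysis

Our bounds are expressed through
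$$\Psi(\sigma,\Delta,s)=\frac{\sigma^2}{\Delta}+1+\min\big\{(s^2\Delta)^{1/3},\ \Delta^{-1/3}\big\}.$$

### 4.1 Regret Bound for MW-UCB

**Theorem 1.** *There is a universal constant $C$ such that, for all reward distributions on $[0,1]$ and every delay distribution, MW-UCB satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le\sum_{k:\Delta_k>0}\min\Big\{\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_\star)},\ \ C\,\Psi(\sigma_k,\Delta_k,s),\ \ C\Big(\frac{\sigma_k^2}{\Delta_k}+\sqrt{1+d}\Big)\Big\}.$$

The first term is at most $1/(2\Delta_k)$. It recovers the order of the leading term in [13], without their assumption on the delays. For arms of small variance, the second term improves $1/\Delta_k$ to $\Delta_k^{-1/3}$, however long the delays are. The theorem is asymptotic, and its lower-order terms depend on the instance.

### 4.2 Lower Bound

As usual, we must exclude strategies tailored to one instance. Fix a delay distribution, which the strategy may know, and a class of reward distributions.

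**Assumption 1.** On every instance in the class, $\mathrm{Reg}(T)=o(T^a)$ for all $a>0$.

**Proposition 2.** *Under Assumption 1 for the Bernoulli class, every Bernoulli instance has*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_\star)}.$$

*Proof.* A learner in the classical bandit can draw the delays itself, compute $X_t$, and run the given strategy with the same regret. The bound of [11] applies to this learner. ∎

Thus MW-UCB has the optimal constant on every Bernoulli instance. The same argument transfers every classical lower bound, including the nonparametric one of [2]. Our next theorem shows that these bounds are not tight in general.

**Theorem 3.** *Let $K\ge2$, $\Delta\in(0,1/8]$, $\sigma\in[0,1/2]$ and $s\in[0,\infty]$. There are a delay distribution of variance at most $s^2$, and an instance whose $K-1$ suboptimal arms have gap $\Delta$ and variance at most $\sigma^2$, with the following property. Every strategy satisfying Assumption 1 for rewards in $\{0,\frac12,1\}$ has*
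$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\gtrsim(K-1)\,\Psi\Big(\sigma,\Delta,\frac{s}{\sqrt{K-1}}\Big).$$

For bounded $K$, Theorems 1 and 3 agree up to constants for all $\sigma,\Delta,s$. They agree for every $K$ once $s\ge\sqrt{K-1}/\Delta$. So with unrestricted delays, the optimal coefficient per arm is $\Theta(\sigma^2/\Delta+\Delta^{-1/3})$. The example in the introduction is the case $K=2$, $\sigma=0$, $\Delta\asymp1/s$, where our delay distribution has $d\asymp s$.

For many arms and moderate delays, the cube-root terms of the two theorems differ by a factor of at most $(K-1)^{1/3}$. We have not closed this gap.

## 5 Proof Sketches

Complete proofs are in Appendices A and B.

### 5.1 Theorem 1

In epoch $j$ we have $\log T\approx j^2$. A record of length about $j^2$ consists of at most $j$ stretches, so a vanishing fraction of rewards cross the ends of a stretch. The record therefore behaves as if its arm had been played alone. We do not know how fast this fraction vanishes. We do not need to, because it is enough for $\mathcal B_k$ to be valid up to a fixed fraction of the smallest gap.

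An arm is dismissed once $\sqrt{xV}+x$ is small compared with $\Delta$. With $V_0\approx\sigma^2+17\sqrt x$, this takes about $(\sigma^2/\Delta^2+\Delta^{-4/3})\log T$ plays. With $V_m$, it takes about $(m+(\sigma^2+\varphi(m)+1/m)/\Delta^2)\log T$ plays, and we optimise over $m$.

### 5.2 Theorem 3

Let $W$ be an integer and $h=1/W$. The delay is $W$ plus a geometric variable on $\{1,2,\dots\}$ with success probability $h$. It has mean $2W$ and variance below $W^2$.

Write distributions on $\{0,\frac12,1\}$ as triples. In the instance $P$, arm 1 has distribution $(\frac14-\Delta,\frac12,\frac14+\Delta)$, and all other arms pay exactly $\frac12$. For $k\ge2$, the alternative $P^k$ is as follows.

- Arm 1 is unchanged.
- Arm $k$ has distribution $(p-2\Delta,\,1-2p,\,p+2\Delta)$, which makes it optimal.
- The remaining arms have distribution $(q,\,1-2q,\,q)$, where $q=p/(K-1)$.

Let $\mathrm{KL}_k(T)$ be the relative entropy of the first $T$ plays and observations under $P$ with respect to $P^k$.

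**Lemma 4.** *Suppose $4\Delta\le p\le2^{-26}$ and $h^2\le q$. For any strategy, with $N=\mathbb E_P\sum_{k\ge2}N_k(T)$,*
$$\sum_{k\ge2}\mathrm{KL}_k(T)\lesssim N\Big(\frac{\Delta^2}{p}+p^2+h\sqrt{(K-1)p}\Big)+O(1),$$
*where the last term does not depend on $T$.*

With labelled rewards, each play would reveal information of order $p$. To prove the lemma we build a *shadow* system, which uses the rewards allowed by $P^k$ but reproduces the observations made under $P$. It pays $\Delta^2/p$ to generate zeros and ones equally often. It pays $p^2$ to release its ones only when two halves arrive together. The third term is the cost of keeping its total pending reward close to the true one.

## 6 Conclusion

Anonymous feedback leaves the Lai–Robbins constant unchanged for Bernoulli rewards, whatever the delays. For general rewards it makes low variance expensive to confirm, and this adds a cube-root term to the coefficient of $\log T$. The exact constant for a given non-Bernoulli instance remains open. So does the dependence on $K$ at moderate delays, where it may help to test the variances of several arms together.

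## A Upper Bound

In this appendix, the threshold in "for large $j$" and the constants $c>0$ may depend on the instance and on all fixed parameters. Events $E_j$ are called *negligible* if $\sum_je^{j^2}\mathbb P(E_j)<\infty$.

Besides the Chernoff, Hoeffding, Bernstein and McDiarmid inequalities, we use two facts.

- *Berry–Esseen* [15]. Let $S$ be a sum of independent variables, each within $1$ of its mean, with $\mathrm{Var}\,S=v$. Its distribution function is within $1/\sqrt v$ of the matching normal one. Hence $\mathbb P(|S|\le a)\le(a+2)/\sqrt v$.
- *Negative association* [8]. This property is preserved by independent unions, and by increasing functions of disjoint sets of coordinates. It implies $\mathbb E\prod_if_i(Z_i)\le\prod_i\mathbb Ef_i(Z_i)$ for nonnegative decreasing $f_i$.

### A.1 Records and Solo Streams

Fix an arm and drop its index. Given i.i.d. reward–delay pairs $(R_u,\tau_u)_{u\ge1}$, its *solo stream* is $Z_i=\sum_uR_u\mathbf 1\{u+\tau_u=i\}$. The arrival counts are $H_i=\sum_u\mathbf 1\{u+\tau_u=i\}$. Let $F_i=\mathbb P(\tau<i)$. Let $w(i)=\sin(2\pi i/m)$ for $1\le i\le m$, and $w(i)=0$ otherwise. Then $\sum w=0$ and $\sum w^2=m/2$.

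**Lemma 5.** *The solo stream has the following properties.*

1. *$(Z_i)$ is negatively associated, and so is $(H_i)$.*
2. *$\mathbb EZ_i^4\le15$, and $\mathbb P(H_i\ge y)\le1/y!$ for integers $y\ge 1$.*
3. *$\mathbb EZ_i\uparrow\mu$ and $\mathbb EZ_i^2\uparrow\sigma^2+\rho\mu^2$.*
4. *Its contrasts satisfy $\sum_b(\mathbb ES_b)^2\le m^2$ and*
$$0\le\mathrm{Var}\,S_b-\sigma^2\sum_{i=1}^m w(i)^2F_{(b-1)m+i}\le20\,m\,\varphi(m).$$

*Proof.* (1) One pair contributes a nonnegative vector with at most one nonzero coordinate. Take increasing functions of disjoint sets of its coordinates, normalised to vanish at zero. They are nonnegative and their product is zero, so their covariance is nonpositive. Now apply the closure properties.

(2) We have $Z_i\le H_i$, and $H_i$ is a sum of independent indicators with mean at most one. So all its factorial moments are at most one, which gives both claims.

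(3) $Z_i$ is distributed as $\sum_{l<i}R_l\xi_l$, with independent $\xi_l\sim\mathrm{Ber}(\mathbb P(\tau=l))$. The infinite sum has mean $\mu$ and variance $\sigma^2+\mu^2-\mu^2\,\mathbb P(\tau=\tau')$.

(4) Since $\sum w=0$, we have $|\mathbb ES_b|\le m(F_{bm}-F_{(b-1)m})$, which gives the first claim. By independence, the middle expression in the second claim equals $\mu^2\sum_{u\ge1}\mathrm{Var}\,w(u+\tau-(b-1)m)$. This is at most
$$\tfrac12\,\mathbb E\sum_{u\in\mathbb Z}\big(w(u+\tau)-w(u+\tau')\big)^2.$$
For a shift by $g$, the sum is at most $\min\{4\pi^2g^2/m,\,2m\}$, by the triangle inequality in $\ell_2$. ∎

Whether a step screens a given arm is decided before its reward and delay are drawn. So the pairs of the arm's successive screening plays are i.i.d., after extending them independently if there are finitely many. We compare the record $Y$ with the solo stream $Z$ of these pairs, and write $\bar R$ for the mean of the first $n$ rewards.

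Consider a family of disjoint time intervals. A step $u$ is an *outgoing leak* if it lies in an interval which does not contain $u+\tau_u$. It is an *incoming leak* if $u+\tau_u$ lies in an interval which does not contain $u$.

A record occupies one interval per epoch, possibly empty. A reward that is generated and delivered in the same interval has the same position in $Y$ and $Z$. Hence, if there are at most $\eta n$ leaks in total,
$$\#\{i\le n:Y_i\ne Z_i\}\le\eta n,\qquad|\hat\mu-\bar R|\le\eta. \tag{3}$$

**Lemma 6.** *Fix $\eta,\Lambda>0$. For large $j$, the following holds with probability at least $1-e^{-3j^2}$. Every record of length $n\ge j^2/\Lambda$ held during epoch $j$ satisfies (3). Every play-off average of that epoch is within $2\eta$ of its arm's mean.*

*Proof.* Fix at most $j$ intervals of total length $n\ge j^2/\Lambda$. The number of leaks of either kind is a sum of independent indicators. An interval of length $l$ contributes at most $\mathbb E\min\{\tau,l\}$ to its mean. So the mean is at most $n\theta_j$, where $\theta_j=\mathbb E\min\{\Lambda\tau/j,1\}\to0$.

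By the Chernoff bound, the count exceeds $\eta n/2$ with probability at most $(2e\theta_j/\eta)^{\eta n/2}$. This is at most $e^{-4j^2}$ for large $j$. The intervals of a record are prefixes of deterministic slots, so a union bound over $K(j^3+1)^j=e^{o(j^2)}$ families covers all records.

The same estimate applies to each play-off slot. There we combine it with Hoeffding's inequality for $j^3$ rewards. ∎

**Lemma 7.** *Fix $\eta>0$. For large $j$, the probability that run $j$ plays an arm of positive mean and returns $|\hat\rho-\rho|>\eta$ is at most $e^{-j^3}$.*

*Proof.* Let $n=\lceil e^{j^2}\rceil$. Fix an arm, and let $Z$ be its solo stream started with the run. By Lemma 5 and $\varphi(j)\to0$, the expectations of $\operatorname{avg}Z_i$, $\operatorname{avg}Z_i^2$ and $\frac2j\operatorname{avg}S_b^2$ tend to $\mu$, $\sigma^2+\rho\mu^2$ and $\sigma^2$.

Truncate every observation at $j^3$. By Lemma 5(2) and Cauchy–Schwarz, this changes the expectations by $o(1)$. It changes any observation at all with probability at most $n/(j^3)!$, both for $Z$ and for the actual run.

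One pair affects each truncated average by at most $j^{O(1)}/n$. By McDiarmid's inequality, any fixed deviation has probability at most $\exp(-n/j^{O(1)})$. Finally, at most $ne^{-j}$ steps precede the run, so their rewards change the truncated averages by at most $j^{O(1)}e^{-j}$. The claim follows by continuity of the ratio and a union bound over the arms. ∎

### A.2 The Confidence Bounds

**Lemma 8 (Validity).** *Fix an arm and $\varepsilon\in(0,1)$, and let $\Lambda=4/\varepsilon^2$. There is $\eta>0$ such that, outside negligible events, the following hold throughout the screening of epoch $j$.*

1. *$\mathcal B\ge\min\{\mu-\varepsilon,\,1/\Lambda\}$.*
2. *If $|\hat\rho-\rho|\le\eta$, then $\mathcal B\ge\mu-\varepsilon$.*

*Proof.* Assume $\mu>\varepsilon$, and work on the event of Lemma 6 with $\eta\le\varepsilon/2$ small. There are polynomially many pairs $(n,m)$. So it suffices to bound each failure probability by $e^{-(1+c)j^2}$.

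If $x>\Lambda$, both terms of (2) are at least $\mu-\varepsilon$, since $x>1$ and $\mathrm{kl}(0,\mu-\varepsilon)\le\log(1/\varepsilon)<x$. If $x<1/\Lambda$, Hoeffding's inequality gives $\bar R\ge\mu-\varepsilon/2$ except with probability $e^{-2j^2}$, and then $\mathcal B\ge\hat\mu\ge\mu-\varepsilon$. From now on let $1/\Lambda\le x\le\Lambda$.

*The first term of (2).* Suppose it is below $\mu-\varepsilon$. Then $\hat\mu<\mu-\varepsilon$ and $\mathrm{kl}(\hat\mu,\mu-\varepsilon)>x$. By (3), this is impossible when $\mu=1$. Otherwise $\mathrm{kl}(\hat\mu,\mu)>x+2\varepsilon^2$, because $\partial_u\mathrm{kl}(\hat\mu,u)\ge4(u-\hat\mu)$ for $u\ge\hat\mu$.

For small $\eta$, uniform continuity of $\mathrm{kl}(\cdot,\mu)$ then gives $\bar R<\mu$ and $\mathrm{kl}(\bar R,\mu)>x+\varepsilon^2$. By the Chernoff bound, this has probability at most $e^{-(1+\varepsilon^2/\Lambda)j^2}$. The second term of (2) is at least $x\ge1/\Lambda$, so part 1 is proved.

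Bernstein's inequality gives $\bar R\ge\mu-2\sigma\sqrt x-x$ except with probability $e^{-2j^2}$. For part 2 it remains to show that $V\ge\sigma^2$.

*The estimate $V_0$.* Let $f(z)=\min\{z^2,x^{-1/2}\}$. Since $z^2-f(z)\le z^4\sqrt x/4$, we have $\mathbb Ef(Z_i)\ge\mathbb EZ_i^2-4\sqrt x$. For $\lambda>0$, negative association and $e^{-y}\le1-y+y^2/2$ give
$$\mathbb E\exp\Big(-\lambda\sum_i\big(f(Z_i)-\mathbb Ef(Z_i)\big)\Big)\le e^{15n\lambda^2/2}.$$
So the average of $f(Z_i)$ falls $8\sqrt x$ below its mean with probability at most $e^{-64j^2/30}$.

Also $\bar R\le\mu+\sqrt x$ except with probability $e^{-2j^2}$, and then $\hat\rho\hat\mu^2\le\rho\mu^2+4\sqrt x+5\eta$. Using (3) and Lemma 5(3), we obtain
$$V_0\ge\sigma^2+\sqrt x-\eta(\sqrt\Lambda+5)-o(1).$$
This is at least $\sigma^2$ for small $\eta$ and large $j$.

*The estimates $V_m$.* Here $m\le\Lambda$, and there are $n'=\lfloor n/m\rfloor\ge j^2$ windows. Put $a^2=m\sigma^2/C_0$. If $V_m<\sigma^2$, then $a>1$, hence $m>4C_0$, and at least half the windows have $|S_b|\le a$.

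Discard the windows on which $Y\ne Z$, and the boundedly many with $F_{(b-1)m+1}<1/2$. For small $\eta$ and large $j$, at least $n'/3$ windows remain whose solo contrasts satisfy $|S_b|\le a$.

Given the delays, the solo contrasts are independent with variances $\sigma^2G_b$, where $G_b=\sum_iw(i)^2H_{(b-1)m+i}$. By Berry–Esseen,
$$\mathbb P(|S_b|\le a\mid\text{delays})\le9/\sqrt{C_0}+\mathbf 1\{G_b<m/8\}.$$
When $F_{(b-1)m+1}\ge1/2$, we have $\mathbb EG_b\ge m/4$ and $\mathrm{Var}\,G_b\le\mathbb EG_b$. Chebyshev's inequality then gives $\mathbb P(G_b<m/8)\le16/m\le4/C_0$.

The $G_b$ are negatively associated. So any fixed $l$ such windows all have small contrasts with probability at most $(10/\sqrt{C_0})^l\le2^{-12l}$. A union bound over sets of windows gives $2^{n'}2^{-4n'}\le e^{-2j^2}$. ∎

**Lemma 9 (Width).** *Fix an arm and $x_0,\varepsilon>0$. There is $\eta>0$ such that, for large $j$, the following holds with probability at least $1-e^{-cj^2}$. Whenever $x\le x_0$ during epoch $j$ and $|\hat\rho-\rho|\le\eta$,*
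$$|\hat\mu-\mu|\le\varepsilon,\qquad xV_0\le x_0\sigma^2+17x_0^{3/2}+\varepsilon,\qquad V_m\le80C_0\Big(\sigma^2+\varphi(m)+\frac1m\Big)\ \text{ for }3\le m\le 1/x_0.$$

*Proof.* Work on the event of Lemma 6 with $\Lambda=x_0$. Each statement below fails with probability at most $e^{-cn}$, and we take a union bound over $j^2/x_0\le n\le j^3$.

Hoeffding's inequality and (3) give $|\hat\mu-\mu|\le2\eta$.

The variables $\sqrt xf(Z_i)$ lie in $[0,1]$, and changing one pair alters at most two of them. McDiarmid's inequality, Lemma 5(3) and (3) give $\operatorname{avg}f(Y_i)\le\sigma^2+\rho\mu^2+2\eta/\sqrt x$. The bound on $xV_0$ follows for small $\eta$.

Let $v=m(\sigma^2/2+20\varphi(m))+1$. By Lemma 5(4), all but $m^2$ solo contrasts have $\mathbb ES_b^2\le v$, and hence $\mathbb P(S_b^2>4v)\le1/4$. Changing one pair alters at most two contrasts. By McDiarmid's inequality, at most a third of them have $S_b^2>4v$. For small $\eta$, (3) shows that the median for the record is at most $4v$. ∎

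### A.3 Proof of Theorem 1

Assume that some arm is suboptimal, and let $\Delta_{\min}$ be the smallest positive gap.

*The winner of the play-off is optimal outside negligible events.* Apply Lemma 8 to an optimal arm with $\varepsilon=\Delta_{\min}/3$. By Lemma 6, we may assume that the play-off averages of epochs $j-1$ and $j$ have errors below $\min\{\varepsilon,1/\Lambda\}$. It then suffices that an optimal arm takes part in play-off $j$. There are three cases.

- If the leader is optimal, it takes part.
- If it is suboptimal with positive mean, then $r<\mu_\star-\varepsilon$. The optimal arm survives by Lemmas 7 and 8(2).
- If it has mean zero, then $r<\min\{\mu_\star-\varepsilon,1/\Lambda\}$. The optimal arm survives by Lemma 8(1).

The winner of epoch $j$ is played as leader at most $\lceil e^{j^2}\rceil+2K(j+1)^3$ times before the next winner is chosen. So plays as leader contribute $O(1)$ to the regret.

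*Screening and play-offs.* Fix a suboptimal arm $k$. Suppose $x_0$ satisfies one of the following conditions.

1. $x_0<\mathrm{kl}(\mu_k,\mu_\star)$.
2. $2\big(x_0\sigma_k^2+17x_0^{3/2}\big)^{1/2}+x_0<\Delta_k$.
3. $2\big(80C_0x_0(\sigma_k^2+\varphi(m)+1/m)\big)^{1/2}+x_0<\Delta_k$ for some $3\le m\le1/x_0$.

By continuity, for small $\varepsilon$ the conclusions of Lemma 9 imply $\mathcal B_k<\mu_\star-\varepsilon$. Call epoch $j$ *good* if it starts with an optimal leader, $r\ge\mu_\star-\varepsilon$ and $|\hat\rho-\rho|\le\eta$, and if the event of Lemma 9 holds. For large $j$, this has probability at least $1-e^{-cj^2}$.

In a good epoch with $j$ large, arm $k$ does not survive, and its record is extended only while it is shorter than $j^2/x_0$. In any other epoch, the arm has at most $2j^3$ screening and play-off plays. Its expected number of such plays up to epoch $J$ is therefore at most $J^2/x_0+O(1)$.

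If step $T$ lies in epoch $J>3$, then $\log T\ge(J-1)^2$. Hence $\limsup\mathbb EN_k(T)/\log T\le1/x_0$.

Condition 1 gives the first term of the theorem. Condition 2 holds with $1/x_0\asymp\sigma_k^2/\Delta_k^2+\Delta_k^{-4/3}$. Condition 3 holds with
$$\frac1{x_0}\asymp m+\frac{\sigma_k^2+\varphi(m)+1/m}{\Delta_k^2},$$
since the right side is at least $2/\Delta_k$. Take $m\asymp1/\Delta_k+(s/\Delta_k)^{2/3}$ if $s<\infty$, or $m\asymp\sqrt{1+d}/\Delta_k$ if $d<\infty$. Multiplying by $\Delta_k$ gives the remaining terms. ∎

## B Lower Bound

In this appendix, $C$ and $c$ are universal positive constants which may change between occurrences. We fix $c_1=2^{-12}$ and $a=\lceil W/32\rceil$. The hypotheses of Lemma 4 imply $W\ge2^{13}$ and $K-1\le W^2$.

### B.1 Two Auxiliary Lemmas

The first lemma allows the shadow system to fail occasionally.

**Lemma 10.** *If probability measures satisfy $Q\le e^MQ'$ and $\mathrm{TV}(Q,\hat Q)\le\epsilon$, then*
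$$\mathrm{KL}(Q\|Q')\le2\,\mathrm{KL}(\hat Q\|Q')+2(M+1)\epsilon.$$

*Proof.* Let $f=dQ/dQ'$ and $g=\log\frac{1+f}2\in[-\log2,M]$. Since $\mathbb E_{Q'}e^g=1$, the variational formula for relative entropy gives $\mathbb E_{\hat Q}g\le\mathrm{KL}(\hat Q\|Q')$. Also $\mathbb E_Qg\le\mathbb E_{\hat Q}g+(M+1)\epsilon$. Finally, $g\ge\frac12\log f$ by concavity. ∎

The second lemma hides large rewards in simultaneous arrivals.

**Lemma 11.** *Let $D$ and $U\ge0$ be integers with $|D|,U\le c_1W$, and let $a'=a+D-2U$. There are random variables $\ell\sim\mathrm{Bin}(a,h)$, $\ell'$ and $J\in\{0,1\}$ such that $\mathbb P(\ell'+2J\ne\ell)\le Ce^{-cW}$, $\mathbb EJ\ge hU/2$, and*
$$\mathrm{KL}\big(\mathrm{law}(\ell',J)\,\big\|\,\mathrm{Bin}(a',h)\otimes\mathrm{Bin}(U,h)\big)\le Ch^2(D^2+U^2)+Ce^{-cW}.$$

*Proof.* Let $b,b',\beta$ be the mass functions of $\mathrm{Bin}(a,h)$, $\mathrm{Bin}(a',h)$ and $\mathrm{Bin}(U,h)$. Let $\zeta=h(|D|+U)$.

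If $\ell>a/2$, which has probability at most $Ce^{-cW}$, put $(\ell',J)=(0,0)$. Otherwise let $J=1$ with probability
$$\theta(\ell)=\min\{1,\ \beta(1)\,b(\ell-2)/b(\ell)\},$$
and put $\ell'=\ell-2J$.

Since $1/32\le ha\le1/16$, we have $b(0)\ge15/16$ and $b(2)\ge c_1\ge\beta(1)$. Moreover $\beta(1)\ge hU(1-c_1)$. Hence $\mathbb EJ\ge b(2)\theta(2)=\beta(1)b(0)\ge hU/2$.

For $i\le a/2$,
$$\frac{b(i)}{b'(i)}=(1-h)^{a-a'}\prod_{l<i}\frac{a-l}{a'-l}.$$
As $|a-a'|\le\min\{2\zeta W,a/4\}$, the logarithm of this ratio is at most $C\zeta(1+i)$ in absolute value. In the same range, $\beta(1)b(i-2)/b(i)\le C\zeta i^2$. Also $1-\zeta\le\beta(0)\le1$.

Let $\xi$ be the density of $(\ell',J)$ with respect to $b'\otimes\beta$. We bound $|\xi-1|$ in four cases.

- For $i\le a/2-2$, we have $\xi(i,0)=\frac{b(i)}{b'(i)}\cdot\frac{1-\theta(i)}{\beta(0)}$, apart from an extra term of at most $Ce^{-cW}$ at $i=0$. Up to that term, $|\xi(i,0)-1|\le\zeta C^{i+1}$.
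- For $i\le a/2-2$, we have $\xi(i,1)=b(i)/b'(i)$ unless $\theta(i+2)=1$. In the latter case $0\le\xi(i,1)\le b(i)/b'(i)$ and $C\zeta(i+2)^2\ge1$. Either way, $|\xi(i,1)-1|\le\zeta C^{i+1}$.
- For $i>a/2-2$, we have $\xi\le C^{i+1}$.
- The set where the second coordinate exceeds one has reference mass at most $\zeta^2$, and $\xi=0$ there.

Since $b'(i)\le1/i!$, the $\chi^2$-divergence is at most $C\zeta^2+Ce^{-cW}$. It dominates the relative entropy. ∎

### B.2 Proof of Lemma 4

Fix $k\ge2$ and condition on the strategy's random seed. We double all rewards, and call a reward of value 1 a *single* and one of value 2 a *double*.

**The queue.** Geometric delays are memoryless, so the process has the following description. At step $t$, each item in a queue is released independently with probability $h$, and the learner sees the total. Then the reward of the play made at step $t-W$ is drawn and *enters* the queue. Zeros are discarded.

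The state has three counts: the singles, the doubles from arms $2,\dots,K$, and the doubles from arm 1. Under $P$, the second count is always zero.

**Episodes.** Cut time into frames of length $M=W^4$, with a uniformly random offset independent of everything else. The last $W^3$ steps of a frame are its *closing zone*. An *episode* runs from the first step of a frame at which a reward of an arm other than 1 enters, to the end of that frame.

We append to the observations the offset, and the state at the start of every frame and every episode. We also continue to the end of the frame containing $T$. These changes can only increase the relative entropy.

Outside episodes, the two instances have the same dynamics. The chain rule therefore gives
$$\mathrm{KL}_k(T)\le\mathbb E_P\sum_{\text{episodes }e}\mathrm{KL}(P_e\|P_e^k). \tag{4}$$
Here $P_e$ and $P^k_e$ are the conditional laws, given the past, of the episode's observations and final state. Under $P^k$, an entry from an arm other than 1 is a single with probability at least $1-2p\ge1/e$. Thus $P_e\le e^MP_e^k$.

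In particular, the episodes that start by step $2W$ or end after step $T$ contribute $O(1)$ to (4). We ignore them from now on.

**The shadow.** In each episode we run the real system under $P$ together with a shadow system, from the same initial state. Let $A$ be the number of real singles. Let $U$ be the number of shadow doubles from arms other than 1. Let $D$ be the total value that has entered the shadow during the episode, minus the total that has entered the real queue. Initially $D=U=0$.

While the coupling is intact, the two systems have the same observations and the same doubles from arm 1. The shadow then has $A+D-2U$ singles.

The coupling *breaks* at the start of a step if $A<a$, or $|D|>c_1W$, or $U>c_1W$. After a break, the shadow evolves on its own according to $P^k$. Otherwise the step consists of two independent parts.

*Release.* Set aside $a$ real singles and $a+D-2U$ shadow singles. The other $A-a$ singles, and the doubles from arm 1, are released identically in both systems. Using Lemma 11, release $\ell$ of the real singles set aside, $\ell'$ of the shadow singles set aside, and $J$ of the $U$ doubles. If $\ell'+2J\ne\ell$, the coupling breaks at the end of the step.

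*Entry.* Let $\bar p_t=p$ if the entering arm is $k$, and $\bar p_t=q$ otherwise. Let $\kappa_t=h\sqrt{\bar p_t}$, so that $h^2\le h\sqrt q\le\kappa_t\le h$. Let $p_t=\bar p_t$ if the entering arm is not 1 and $t$ is outside the closing zone, and $p_t=0$ otherwise.

We make the shadow's value exceed the real one by 1 with probability $p_t+\kappa_tD^-$, and fall short of it by 1 with probability $p_t+\kappa_tD^+$. Otherwise the values agree. For arms other than 1, this turns the single into a double or a zero. For arm 1, we turn a zero into a single, or a single into a zero. This is possible because $\kappa_t|D|\le c_1$.

**Cost of the shadow.** Bounding relative entropy by $\chi^2$, the shadow's entry has relative entropy at most
$$C\Big(h^2D^2+\frac{\Delta^2}{p}\,\mathbf 1\{\text{arm }k\text{ enters}\}+\bar p_t\,\mathbf 1\{\text{an arm other than 1 enters in the closing zone}\}\Big) \tag{5}$$
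with respect to $P^k$. Here we used $p-2\Delta\ge p/2$ and $\kappa_t^2/\bar p_t=h^2$. By Lemma 11 and data processing, its release costs at most $Ch^2(D^2+U^2)+Ce^{-cW}$.

Let $\hat P_e$ be the law of the shadow's observations and final state. By the chain rule, convexity and data processing, $\mathrm{KL}(\hat P_e\|P_e^k)$ is at most the expected sum of these costs over the intact steps.

To bound this sum, put $\alpha_t=p_t+\kappa_t|D_t|$, which bounds the probability that a double is added to $U$. At an intact step, conditionally on the past,
$$\mathbb E[D_{t+1}^2-D_t^2]=2p_t+\kappa_t|D_t|-2\kappa_tD_t^2\le2p_t-h\sqrt q\,D_t^2,$$
$$\mathbb E[U_{t+1}^2-U_t^2]\le-\frac h2U_t^2+\alpha_t(2U_t+1)\le-\frac h4U_t^2+\frac{4\alpha_t^2}{h}+\alpha_t .$$
Sum these over the intact steps, and use $\alpha_t\le p_t+h|D_t|$ and $|D_t|\le D_t^2$. This gives
$$h^2\,\mathbb E\sum_t(D_t^2+U_t^2)\le C\Big(\frac h{\sqrt q}+p\Big)\mathbb E\sum_tp_t. \tag{6}$$

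Write $n_k=\mathbb E_PN_k(T)$. On intact steps the plays are those of the real system. So, over all episodes, $\mathbb E\sum p_t\le pn_k+qN$. The strategy does not see the offset, so each entry lies in a closing zone with probability $h$. The last term of (5) therefore contributes at most $Ch(pn_k+qN)$. The expected number of episodes is at most $N$. Altogether,
$$\mathbb E\sum_e\mathrm{KL}(\hat P_e\|P_e^k)\le C\Big[\frac{\Delta^2}{p}n_k+\Big(\frac h{\sqrt q}+p\Big)(pn_k+qN)+NMe^{-cW}\Big]. \tag{7}$$

**Failure of the shadow.** If the coupling never breaks and $D=U=0$ at the end, both systems have the same observations and final state. So $\mathrm{TV}(P_e,\hat P_e)$ is at most the total probability of the following four events.

*(i) A release fails.* By Lemma 11, this has probability at most $CMe^{-cW}$.

*(ii) $|D|$ or $U$ exceeds $c_1W$.* Both move by at most one per step. We claim that, above $c_1W/2$, each is at least twice as likely to fall as to rise. Recall that $\sqrt p\le c_1/2$. For $|D|$, the claim holds because $\kappa_t|D|\ge\sqrt{\bar p_t}\,c_1/2\ge p_t$. For $U$, a fall has probability at least $c_1/8$, and a rise has probability at most $p+c_1\sqrt p\le c_1/16$.

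Thus $2^{|D|}$ and $2^U$ are supermartingales above this level. Each has at most $M$ excursions above it. So the event has probability at most $CM2^{-c_1W/2}$.

*(iii) The coupling is intact at the end, but $(D,U)\ne(0,0)$.* Let $\Phi=U+2|D|\le3M$. In the closing zone, its drift is at most $-hU/2-\kappa_t|D|\le-h^2\Phi/2$. An episode that starts inside the zone keeps $\Phi=0$. For any other episode, the event has probability at most $3M(1-h^2/2)^{W^3}\le3Me^{-W/2}$.

*(iv) $A<a$ at some step $t$ of the episode.* Condition on the offset and on the real system up to the end of step $t-W-1$. This determines which arms enter up to step $t$, and hence whether $t$ belongs to an episode.

Consider the $W$ items entering at steps $t-W,\dots,t-1$. Independently, each is a single still present at step $t$ with probability at least $\frac12(1-h)^{W-1}\ge\frac16$. So $A<a$ has conditional probability at most $e^{-cW}$. Summing over $t$, the expected number of episodes with this failure is at most $NMe^{-cW}+O(1)$.

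**Conclusion.** The four cases give $\mathbb E\sum_e\mathrm{TV}(P_e,\hat P_e)\le CNMe^{-cW}+O(1)$. Combine this with (4), (7) and Lemma 10, and sum over $k$. Since $\sum_{k\ge2}(pn_k+qN)=2pN$,
$$\sum_{k\ge2}\mathrm{KL}_k(T)\le CN\Big(\frac{\Delta^2}p+p^2+\frac{hp}{\sqrt q}+(K-1)M^2e^{-cW}\Big)+O(1).$$
The fourth term is at most $W^{10}e^{-cW}\le Ch^2\le Chp/\sqrt q$. Finally, $hp/\sqrt q=h\sqrt{(K-1)p}$. ∎

### B.3 Proof of Theorem 3

Suppose arm $k$ is suboptimal in one instance and uniquely optimal in an alternative. By Assumption 1, the event $\{N_k(T)>T/2\}$ has probability $o(T^{\epsilon-1})$ under the first, for every $\epsilon>0$. So does its complement under the second. By the Bretagnolle–Huber inequality, these two probabilities sum to at least $\frac12e^{-\mathrm{KL}_k(T)}$. Hence
$$\mathrm{KL}_k(T)\ge(1-o(1))\log T. \tag{8}$$

Let $g=\min\{(s^2\Delta/(K-1))^{1/3},\,\Delta^{-1/3}\}$. There are two cases.

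*Case 1: $g\le\max\{2^{13},\sigma^2/\Delta\}$.* Take zero delays and arm 1 as before. Give the other arms the distribution $(y,1-2y,y)$ with $y=\sigma^2/2$, which has variance $\sigma^2/4$. The alternative changes arm $k$ to $(y,\,1-2y-4\Delta,\,y+4\Delta)$.

By the $\chi^2$ bound, each play of arm $k$ contributes at most $C\Delta^2/(\sigma^2+\Delta)$ to the relative entropy. By (8),
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\gtrsim(K-1)\Big(\frac{\sigma^2}{\Delta}+1\Big),$$
which suffices in this case.

*Case 2: $g>\max\{2^{13},\sigma^2/\Delta\}$.* Put $s_0^2=(K-1)g^3/\Delta\le s^2$, $W=\lfloor s_0\rfloor$ and $p=g\Delta$. The delay distribution of Section 5.2 then has variance at most $s^2$.

Since $g^3\Delta\le1$, we have $4\Delta\le p\le g^{-2}\le2^{-26}$. Also
$$h^2\le\frac4{s_0^2}=\frac{4\Delta}{(K-1)g^3}\le q .$$
So Lemma 4 applies. Its three terms satisfy
$$\frac{\Delta^2}p=\frac\Delta g,\qquad p^2\le\frac\Delta g,\qquad h\sqrt{(K-1)p}\le\frac{2\Delta}g .$$
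Summing (8) over $k\ge2$ gives $(K-1)(1-o(1))\log T\le CN\Delta/g+O(1)$. The regret under $P$ equals $\Delta N$. Therefore $\liminf\mathrm{Reg}(T)/\log T\gtrsim(K-1)g$, and in this case $g\ge\frac13\Psi\big(\sigma,\Delta,s/\sqrt{K-1}\big)$. ∎
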